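# Importance Sampling Can Undo Privacy Amplification by Iteration: A Step-Size Threshold for DPIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DPIS is a variant of differentially private SGD (DP-SGD) that samples records in proportion to their gradient norms. Its privacy analysis pays for every iteration, although only the final model is returned. For DP-SGD on smooth, strongly convex problems, such accounting is wasteful, because the privacy loss of the final model stops growing. We ask how far the analysis of DPIS can be improved in the same way.

We study DPIS with weight decay and public normalizing constants, and find a threshold. Let $s\ge1$ be the effective noise multiplier, $q\le 1/(6s^2)$ the largest sampling probability, $\eta$ the step size, and $L$ the smoothness of the regularized empirical risk. For convex generalized linear losses and $\eta L\le 2-1/s^2$, the final model has an $(\epsilon,\delta)$ guarantee independent of the training length. For $\eta L\ge 2-c_0/s^2$, with $c_0>0$ an absolute constant, we construct for each training length large, high-dimensional instances on which the final model attains the full Rényi composition bound, up to a factor tending to $1+O(1/s)$ as $q\to0$. These instances are strongly convex, and no gradient is clipped. On the same instances, the privacy loss of DP-SGD stays bounded.

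## 1 INTRODUCTION

DP-SGD [1] trains a model by repeatedly sampling a batch uniformly and perturbing its gradient with Gaussian noise. Wei, Bao, Xiao and Yang [16] proposed DPIS, which uses importance sampling instead. A record is drawn with probability proportional to its gradient norm, and every sampled gradient is rescaled to a common length. The estimate remains unbiased, and the authors argue that its per-iteration privacy cost is no higher than that of DP-SGD. They therefore recommend DPIS as a direct substitute.

This comparison adds up the costs of all iterations, as if every intermediate model were published. When only the final model is released, DP-SGD admits a much better analysis. On smooth, strongly convex problems its updates contract and old information fades, so the privacy loss converges [2, 8, 17]. This effect is called *privacy amplification by iteration* [11]. The known examples in which hiding the iterates gives no benefit rely on non-convex objectives [4, 6, 14].

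One might expect DPIS to inherit this amplification, since its expected update is the same contraction. However, the *variance* of its update depends on the current model, and variance can carry information from one iteration to the next. We show that this channel can make up for a contraction gap of order $1/s^2$, and that for generalized linear losses and small $q$ it can do no more. The affected range includes the textbook step size $\eta=2/(L+\lambda)$, where $\lambda$ is the weight decay, once $L/\lambda$ exceeds a constant times $s^2$.

For DPIS with weight decay and public normalizers, our contributions are:

1. Strongly convex instances, for every $s\ge1$ and $\eta L\ge2-c_0/s^2$, whose final model nearly attains the composition bound of [16] when $q$ is small and $s$ is large. For every $s\ge 1$ and small $q$, it does so up to an absolute constant.
2. A privacy bound independent of the training length, for smooth convex losses under an explicit step-size condition. For generalized linear losses and $q\le1/(6s^2)$, the required gap $2-\eta L$ matches the construction up to a constant factor.
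3. A separation above the threshold. On one pair of datasets, with identical hyperparameters, membership inference from the final model succeeds almost always against DPIS and has vanishing advantage against DP-SGD.

## 2 PRELIMINARIES

### 2.1 Differential Privacy

Datasets are *neighbors* if one is obtained from the other by adding a record. Two distributions $\mu,\mu'$ are *$(\epsilon,\delta)$-indistinguishable* if $\mu(O)\le e^\epsilon\mu'(O)+\delta$ for every event $O$, and vice versa. We write $D_\alpha$ for Rényi divergence, $\mathrm{TV}$ for total variation distance, and $W_2$ for the quadratic Wasserstein distance. Rényi divergence cannot increase under postprocessing, and it is lower semicontinuous under weak convergence [15].

### 2.2 Sampling Methods

Record $i$ has a twice continuously differentiable loss $f_i$ with $\|\nabla f_i\|\le C$, so clipping at $C$ has no effect. A loss is *generalized linear* if it depends on the model $\theta$ through one linear form. The regularized risk is
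$$F_D(\theta)=\frac1N\sum_{i\in D}f_i(\theta)+\frac\lambda2\|\theta\|^2 .$$

Given a nominal batch size $b$ and a noise multiplier $\sigma$, both algorithms iterate
$$\theta\leftarrow(1-\eta\lambda)\theta-\frac\eta b\Big(\sum_{i\in\mathcal B}\hat g_i+\mathcal N(0,\sigma^2C^2\mathbf I)\Big).$$
Records enter $\mathcal B$ independently. DP-SGD uses probability $b/N$ and $\hat g_i=\nabla f_i$. DPIS uses probability $b\|\nabla f_i\|/K$ and $\hat g_i=(K/N)\nabla f_i/\|\nabla f_i\|$. Here $N$ and $K\le NC$ stand for the dataset size and the sum of gradient norms, and we treat them as public constants. Define
$$q=bC/K<1,\qquad s=\sigma NC/K.$$

**Lemma 2.1 ([16, Lemma 3.1]).** *For integer $\alpha\ge2$, one DPIS iteration has order-$\alpha$ Rényi privacy cost at most*
$$\tau=\frac1{\alpha-1}\ln\sum_{m=0}^\alpha\binom\alpha m(1-q)^{\alpha-m}q^me^{(m^2-m)/(2s^2)}.$$

By composition, $T$ iterations cost at most $T\tau$.

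**Normalization.** Let $w=\theta\cdot bN/(\eta K)$, and define $\phi_i$ by $\nabla\phi_i(w)=(b/K)\nabla f_i(\theta)$. Then $\|\nabla\phi_i\|\le q$ and $\nabla^2\phi_i=(\eta/N)\nabla^2f_i$. With $\bar\lambda=\eta\lambda$ and $Z$ standard Gaussian, DPIS becomes
$$w\leftarrow(1-\bar\lambda)w+\sum_iB_iu_i+sZ,\tag{1}$$
where $p_i=\|\nabla\phi_i(w)\|$, $u_i=-\nabla\phi_i(w)/p_i$, and $B_i\sim\mathrm{Bernoulli}(p_i)$. In DP-SGD, each sampled record instead contributes $-(N/b)\nabla\phi_i(w)$.

### 2.3 Transport Bounds

**Lemma 2.2 ([3, Theorem 8.3.1]).** *Let $(X_t)_{t\in[0,1]}$ be random vectors with finite second moments. Suppose that for every smooth, compactly supported $f$, the map $t\mapsto\mathbb Ef(X_t)$ is Lipschitz, with derivative $\mathbb E[V_t\cdot\nabla f(X_t)]$ almost everywhere. If $\mathbb E\|V_t\|^2\le c^2$, then $W_2(X_0,X_1)\le c$.*

This is the cited theorem applied to the velocity field $\mathbb E[V_t\mid X_t]$.

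## 3 THE THRESHOLD

### 3.1 Overview of Results

**Theorem 3.1 (Lower bound).** *There are absolute constants $c_0,C_0>0$ with the following property. Fix $C,\eta,\lambda,q,\sigma,s$ with $s\ge1$, $0<\sigma<s$, $0<q<1$ and $0<\eta\lambda\le1/2$. Let $T\ge1$ and $\gamma\in(0,1)$. For all sufficiently large $N$, there are a dataset $D$ of size $N$, a neighbor $D'=D\cup\{z\}$, and a public initial distribution, in dimension $\mathrm{poly}(T,s,1/\gamma)$, such that:*

*(a) All losses are convex and generalized linear. Both regularized risks are $\lambda$-strongly convex and $L$-smooth, with $\eta L=2-c_0/s^2$. The smoothness of the individual losses in $D$ stays bounded as $N\to\infty$.*

*(b) Let $\tilde s^2=s^2+C_0s$. Some randomized statistic of the $T$-th DPIS iterate has a distribution function uniformly within $\gamma$ of that of*
$$\mathcal N(0,T\tilde s^2)\ \text{ under }D,\qquad \mathcal N(0,T\tilde s^2)*\mathrm{Binomial}(T,q)\ \text{ under }D'.$$

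Here $K$ and $b$ grow in proportion to $N$, as the definitions of $s$ and $q$ require.

For the converse, let
$$A(s)=\sum_{k\ge2}\frac{1}{k\cdot k!\cdot s^{2k-2}},$$
so that $A(s)\le0.32/s^2$ for $s\ge1$.

**Theorem 3.2 (Upper bound).** *Let $D$ have at most $N$ records with convex, $\beta$-smooth losses. Let $F_D$ be $L$-smooth and $0<\eta\lambda\le1$. Let $D'$ add any record with gradient norm at most $C$. Define $\nu$ and $M$ as follows.*

| Case | $\nu$ | $M$ |
|---|---|---|
| (i) DP-SGD | $\eta\beta/b$ | $1/\sigma$ |
| (ii) DPIS | $\big((e^{1/s^2}-1)\eta\beta+q\eta L\big)/(1-q)$ | $(1+2\eta\beta)/s$ |
| (iii) DPIS, generalized linear losses in $D$ | $(A(s)+q)\eta L/(1-q)$ | $(e^{1/s^2}-1)^{1/2}$ |

*Suppose that $\eta L+\nu<2$, and put*
$$\rho=\max\Big\{1-\eta\lambda,\ \sqrt{1-\eta L(2-\eta L-\nu)}\Big\}<1.$$
*If $m\ge1$ iterations from any common starting point are $(\epsilon,\delta)$-indistinguishable under $D$ and $D'$, then for every $T\ge m$ the final models are*
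$$\Big(\epsilon,\ \delta+\frac{e^\epsilon M\rho^{m-1}}{1-\rho}\Big)\text{-indistinguishable}.$$

In case (iii), the condition reads $\eta L<2(1-q)/(1+A(s))$. It holds whenever $s\ge1$, $q\le1/(6s^2)$ and $\eta L\le2-1/s^2$, and the resulting guarantee depends on neither $\beta$ nor the dimension. Case (i) is a routine variant of known results, included for comparison.

The rest of this section builds the instance of Theorem 3.1. Proofs are deferred to Section 4.

### 3.2 Rationale of the Construction

Consider many records whose tiny gradients point in opposite directions. Under uniform sampling with a large batch, they cancel. Under DPIS, each occasionally contributes a full unit vector in (1), so they cancel in the mean but leave variance behind.

Our instance has one *hub* coordinate and $d$ *block* coordinates. Records called *heaters* make the variance of each block increase with the hub. Records called *sensors* turn that variance back into a force on the hub. Without this loop, the hub would alternate in sign while decaying at a rate of order $1/s^2$. We tune the loop to cancel the decay. The amplitude of the oscillation then performs a random walk, to which the record $z$ adds one whenever it is sampled.

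### 3.3 A Single Block

Set
$$\kappa=c_1/s,\qquad R=C_1Ts^2/\gamma,\qquad\zeta=R^{-16},\qquad\iota=s/10.$$
The absolute constant $c_1\le1$ is chosen small, and then $C_1\ge100$ is chosen large. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute and depend on neither.

Define a smoothed hinge and a smoothed absolute value by
$$r(x)=\frac1{2\iota}\int_{-\iota}^{\iota}(x+t)_+\,dt,\qquad\psi(x)=r(x)+r(-x).$$
Then $r(x)-r(-x)=x$ and $\psi(x)\le|x|+\iota/2$. The derivative $r'$ rises linearly from $0$ to $1$ on $[-\iota,\iota]$.

Put $a=\sqrt{1-\zeta^2}$ and $a'=\sqrt{1-\kappa^2\zeta^2}$. Define weights $\omega,\omega'=\Theta(1)$ by $2\omega a^2=\omega'a'^2=(1-\bar\lambda)/2$. A block has six record types $k$.

| Types | $(a_k,l_k,o_k)$ | $\omega_k$ |
|---|---|---|
| Four heaters | $\pm(a,1,\iota)$ and $\pm(-a,1,\iota)$ | $\omega$ |
| Two sensors | $(\pm a',-\kappa,0)$ | $\omega'$ |

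Given a block state $y\in\mathbb R$ and a *field* $h\in\mathbb R$, let $J_k$ be independent Poisson counts with means
$$p_k(y,h)=\omega_k\,r(a_ky+l_kh+o_k).$$
The next state $y'$ and the push $U$ on the hub are
$$Y=(1-\bar\lambda)y-\sum_ka_kJ_k,\qquad y'=Y+sZ,\qquad U=\sum_kl_kJ_k.$$
Write $P_hf(y)=\mathbb Ef(y')$ and $P=P_0$. The properties of $r$ give
$$\mathbb EY=0\quad\text{and}\quad\mathbb EY^2=\sum_ka_k^2p_k\le|y|+\iota\qquad\text{when }h=0,\tag{2}$$
$$\bar U(y,h):=\mathbb EU=2\omega(h+\iota)-\kappa\omega'\big[r(a'y-\kappa h)+r(-a'y-\kappa h)\big].\tag{3}$$

**Lemma 3.3 (Block dynamics).** *Let $f$ be Lipschitz.*

1. *$\mathrm{Lip}(Pf)\le0.4\,\mathrm{Lip}(f)$.*
2. *Uniformly in $y$, the derivative $\partial_hP_hf(y)$ is $O(\mathrm{Lip}(f))$ and is $O(\mathrm{Lip}(f))$-Lipschitz in $h$.*
3. *$P$ has a stationary law $\pi$. A block started from $\pi$ and driven by any adapted fields $|h_t|\le1$ satisfies $\mathbb Ey_t^4=O(s^4)$.*

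### 3.4 Tuning the Feedback

Let $g_0(y)=\psi(a'y)-\mathbb E_\pi\psi(a'y)$ and $g=\sum_{i\ge0}(-P)^ig_0$. By Lemma 3.3, the series converges, and
$$g+Pg=g_0,\qquad\mathbb E_\pi g=0,\qquad\mathrm{Lip}(g)\le5/3.$$
The strength of the feedback is $\Gamma=\mathbb E_\pi\,\partial_hP_hg\,|_{h=0}$.

**Lemma 3.4 (Positive feedback).** *For sufficiently small $c_1$, we have $2\kappa\le\Gamma=O(1)$.*

Put $\chi=-\kappa\omega'g$ and $\bar U_0=\mathbb E_\pi\bar U(y,0)$, and define
$$\Psi(y,h)=P_h\chi(y)+\chi(y)-\bar U(y,h)+\bar U_0.$$
Equation (3) and the identity $r'(x)+r'(-x)=1$ yield
$$\Psi(y,0)=0,\qquad\mathbb E_\pi\partial_h\Psi(y,0)=-\Lambda,\qquad\Lambda:=2\omega+\omega'\kappa^2+\omega'\kappa\Gamma.\tag{4}$$
We take the number of blocks to be
$$d=\big\lfloor(2-\bar\lambda)/(\Lambda\zeta^2)\big\rfloor.\tag{5}$$
Since $\Lambda=\Theta(1)$, we have $d\zeta^2=\Theta(1)$.

### 3.5 Complete Construction

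The model has coordinates $w_0,\dots,w_{d+1}$. Write $x=w_0+\zeta d\bar U_0/\bar\lambda$ for the recentered hub, and $y_j=w_j$ for $1\le j\le d$. Let $n=\lfloor(N-\lceil K/C\rceil)/(6d)\rfloor$, which grows linearly with $N$ because $K/(NC)=\sigma/s<1$. Choose a continuously differentiable $r_n\le2\sqrt n$ that equals $r$ on $(-\infty,\sqrt n]$ and satisfies $0\le r_n'\le r'$.

For each block $j$ and type $k$, the dataset $D$ contains $n$ records with
$$\nabla\phi(w)=\frac{\omega_k}n\,r_n(a_ky_j+l_k\zeta x+o_k)\,(a_ke_j+l_k\zeta e_0).$$
The last factor is a unit vector. The dataset also contains $\lceil K/C\rceil$ records with $\phi=qw_{d+1}$, whose only role is to make the sum of gradient norms close to $K$. Its remaining records have zero loss.

The record $z$ has a convex loss $\phi_z(x)$ with $\phi_z''\le4/R$ and $\phi_z'(x)=q\,\mathrm{sign}(x)$ for $|x|\ge R/2$. Initially $x=R$, $w_{d+1}=0$, and the $y_j$ are independent with law $\pi$. The adversary evaluates
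$$S(w)=x+\zeta\sum_{j=1}^d\chi(y_j)$$
at the final model.

**Limitations.** The instance is tuned to the hyperparameters and to $T$. Its dimension and batch size are large, and $c_0$ is small. Its individual smoothness $\beta$ is much larger than $L$, as is usual for high-dimensional linear models. Both theorems treat $N$ and $K$ as public and fixed, so they do not account for the private estimates or adaptive schedules of [16].

## 4 THEORETICAL ANALYSIS

### 4.1 Analysis of a Block

Let $\varphi$ be the density of $\mathcal N(0,s^2)$, and write $f_s=f*\varphi$. For Lipschitz $f$,
$$|f_s''|\le\mathrm{Lip}(f)\int|\varphi'|=2\varphi(0)\,\mathrm{Lip}(f),\qquad\varphi(0)<0.4/s.\tag{6}$$

**Proof of Lemma 3.3.** We have $P_hf=\mathbb Ef_s(Y)$, and its derivative with respect to the Poisson mean $p_k$ is $\mathbb E[f_s(Y-a_k)-f_s(Y)]$. At $h=0$, (2) gives $\sum_ka_k\partial_yp_k=1-\bar\lambda$. Hence
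$$(Pf)'(y)=\sum_k\partial_yp_k\;\mathbb E\big[f_s(Y-a_k)-f_s(Y)+a_kf_s'(Y)\big].$$
By (6), each expectation is at most $a_k^2\varphi(0)\mathrm{Lip}(f)$ in absolute value. Moreover, $\sum_ka_k^2|\partial_yp_k|=2\omega a^3+\omega'a'^3\le1$. This proves part 1.

Similarly,
$$\partial_hP_hf=\sum_k\omega_kl_k\,r'(a_ky+l_kh+o_k)\,\mathbb E[f_s(Y-a_k)-f_s(Y)].\tag{7}$$
The integrands are bounded by $\mathrm{Lip}(f)$. The function $r'$ is bounded and $O(1)$-Lipschitz, and the law of the counts is $O(1)$-Lipschitz in $h$ in total variation. This proves part 2.

By part 1 and duality, $P$ contracts the 1-Wasserstein distance, so its iterates converge to a stationary law $\pi$. For $|h|\le1$, we have $\mathbb EY=O(1)$ and $\sum_kp_k=O(|y|+s)$. A Poisson variable of mean $p$ has fourth central moment $p+3p^2$. Therefore
$$\mathbb Ey_{t+1}^4=O\big(s^4+(\mathbb Ey_t^4)^{1/2}\big).$$
This recursion preserves a bound $O(s^4)$. Starting from $y_0=0$ with zero field and applying Fatou's lemma gives the bound for $\pi$, and part 3 follows. ∎

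**Proof of Lemma 3.4.** The upper bound is part 2 of Lemma 3.3. For the lower bound, take $f=g$ and $h=0$ in (7). The sensors contribute $O(\kappa)$. Grouping the heaters by the sign of $a_k$, their contribution is
$$\omega\,\mathrm{tent}(y)\;\mathbb E[g_s(Y+a)+g_s(Y-a)-2g_s(Y)],\tag{8}$$
where
$$\mathrm{tent}(y)=r'(ay+\iota)-r'(ay-\iota)=\big(1-|ay|/(2\iota)\big)_+.$$

Let $X_1$ have the triangular law on $[-1,1]$ and let $X_2$ be uniform on $[-1,1]$, independently of each other and of $Y$. The expectation in (8) equals $a^2\,\mathbb Eg_s''(Y+aX_1)$. Write $g=g_0-Pg$. Since $(g_0)_s''(x)=2a'\,\mathbb E\varphi(x+\iota X_2/a')$ and $\mathrm{Lip}(Pg)\le2/3$, this expectation is at least
$$2a^2\Big(a'\,\mathbb E\varphi(X)-\tfrac23\varphi(0)\Big),\qquad X=Y+aX_1+\iota X_2/a'.$$
When $\mathrm{tent}(y)>0$, (2) gives
$$\mathbb EX^2\le0.301s+\tfrac16+0.004s^2\le0.48s^2.$$
By Jensen's inequality, $a'\,\mathbb E\varphi(X)\ge a'e^{-0.24}\varphi(0)>0.78\,\varphi(0)$. Thus (8) is at least $\Omega(1/s)\,\mathrm{tent}(y)$.

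The density of $\pi$ at $x$ is $\mathbb E\varphi(x-Y)$, where now $y\sim\pi$ and $\mathbb EY^2=O(s^2)$. By Jensen's inequality again, this density is $\Omega(1/s)$ on $[-s,s]$. The tent is supported there and has integral $2\iota/a$, so $\mathbb E_\pi\mathrm{tent}=\Omega(1)$. Consequently $\Gamma\ge\Omega(1/s)-O(\kappa)$, which exceeds $2\kappa$ for small $c_1$. ∎

### 4.2 Proof of the Lower Bound

**Part (a).** The losses are convex and generalized linear by construction, and $\|\nabla\phi\|\le q$ for large $n$. The losses in $D$ satisfy $\eta\beta=O(N/n)$, which stays bounded.

Consider one block in the variables $(h,y_j)$, where $h=\zeta x$. Replacing $r_n'$ by $r'$ only increases its Hessian. The heaters then contribute exactly $\mathrm{diag}(2\omega,2\omega a^2)$. Since $r'\le1$, the sensors contribute at most $\mathrm{diag}(2\omega'\kappa^2,2\omega'a'^2)$.

Hence $\eta\nabla^2F_D\preceq\eta\nabla^2F_{D'}$ is dominated by a diagonal matrix whose non-hub entries are at most $\bar\lambda+\frac32(1-\bar\lambda)\le\frac32$. By Lemma 3.4 and (5), the hub entry is
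$$\bar\lambda+d\zeta^2(2\omega+2\omega'\kappa^2)+\frac4R\ \le\ \bar\lambda+d\zeta^2(\Lambda-\omega'\kappa^2)+\frac4R\ \le\ 2-\Omega(\kappa^2)+\frac4R.$$
For large $C_1$ and a suitable $c_0\le1/2$, this is at most $2-c_0/s^2$.

**Part (b): an idealized process.** We first analyze a Poisson version of DPIS. Let $\bar x_t$ be $x_t$ truncated to $[-2R,2R]$. Run the $d$ blocks as in Section 3.3, with the common field $h_t=\zeta\bar x_t$, and set
$$x_{t+1}=(1-\bar\lambda)x_t-\zeta\sum_j(U_{j,t}-\bar U_0)+sZ_t-(-1)^tB_t.$$
The $B_t$ are independent $\mathrm{Bernoulli}(q)$ variables under $D'$, and are zero under $D$.

Give each block a *free copy*, marked $\circ$, which evolves with zero field. The copy shares the block's initial state and Gaussian noise, and both read their counts from the same unit-rate Poisson processes. The free copies are independent and stationary. While a block agrees with its copy, their Poisson means differ by $O(R\zeta)$. Therefore
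$$\Pr[\text{block }j\text{ and its copy differ in some count by time }T]=O(TR\zeta).\tag{9}$$

Define
$$\Delta_t=\zeta\sum_j\chi(y_{j,t}),\qquad S_t=x_t+\Delta_t,\qquad\xi_{j,t}=\chi(y_{j,t+1})+\chi(y_{j,t})-U_{j,t}+\bar U_0.$$
Then
$$S_{t+1}+S_t=(2-\bar\lambda)x_t+\zeta\sum_j\xi_{j,t}+sZ_t-(-1)^tB_t.\tag{10}$$
Given the past, $\xi_{j,t}$ has mean $\Psi(y_{j,t},h_t)$. In particular, the $\xi^\circ_{j,t}$ are martingale differences.

Recall that $\mathrm{Lip}(\chi)=O(\kappa)$ and $\mathbb E_\pi\chi=0$. Lemma 3.3 shows that $\xi_{j,t}$ and $\xi_{j,t}^\circ$ have fourth moments $O(s^4)$. Bounding the conditional variances of $\chi(y')$ and $U$ separately gives
$$\mathbb E(\xi_{j,t}^\circ)^2=O(\kappa^2s^2)+O(s)=O(s).\tag{11}$$

**Step 1: the drift cancels.** Let
$$\mathrm{err}_t=(2-\bar\lambda)\bar x_t+\zeta\sum_j(\xi_{j,t}-\xi^\circ_{j,t}).$$
By (3) and Lemma 3.3, $\partial_h\Psi$ is $O(1)$ and is $O(1)$-Lipschitz in $h$. So the conditional mean of $\mathrm{err}_t$ is
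$$\bar x_t\Big(2-\bar\lambda+\zeta^2\sum_j\partial_h\Psi(y_{j,t},0)\Big)+O(R^2\zeta).$$
By (9), replacing $y_{j,t}$ by $y^\circ_{j,t}$ changes the bracket by $O(TR\zeta)$ in $L^1$. After this replacement, (4) and (5) show that the bracket has mean $O(\zeta^2)$ and standard deviation $O(\zeta)$.

Given the past, the differences $\xi_{j,t}-\xi^\circ_{j,t}$ are independent across $j$. Each vanishes outside the event in (9), so by Cauchy–Schwarz its second moment is $O(s^2\sqrt{TR\zeta})$. Together, these bounds give
$$\sum_{t<T}\mathbb E|\mathrm{err}_t|=O\big(T^2R^2\zeta+Ts(TR\zeta)^{1/4}\big)=O(R^{-2}).\tag{12}$$

**Step 2: the correction $\Delta_t$ stays small.** Fix $t\le T$, and put $\chi_i=P^{t-i}\chi$. Then $\mathrm{Lip}(\chi_i)=O(0.4^{t-i}\kappa)$, and
$$\Delta_t=\zeta\sum_j\chi_0(y_{j,0})+\zeta\sum_{i<t}\sum_j\big[\chi_{i+1}(y_{j,i+1})-P\chi_{i+1}(y_{j,i})\big].$$
By Lemma 3.3, the conditional mean of each bracket is $O(R\zeta\,\mathrm{Lip}(\chi_{i+1}))$. These means contribute $O(\kappa R)$ in total, which is at most $R/8$ for small $c_1$. The remaining terms are centered and uncorrelated, with total variance $O(d\zeta^2\kappa^2s^2)=O(1)$. Chebyshev's inequality and a union bound give
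$$\Pr\big[\max_{t\le T}|\Delta_t|>R/4\big]=O(T/R^2).\tag{13}$$

**Step 3: the hub keeps alternating.** Define
$$\hat S_t=R+\Delta_0+\sum_{i<t}\Big[(-1)^{i+1}\Big(\zeta\sum_j\xi^\circ_{j,i}+sZ_i+\mathrm{err}_i\Big)+B_i\Big].$$
By (11), (12) and Markov's inequality, $\max_{t\le T}|\hat S_t-R|\le R/4$ except with probability $O(Ts/R)$. Suppose that this holds and that the event in (13) does not occur. Induction using (10) then shows, for every $t\le T$, that
$$(-1)^tS_t=\hat S_t,\qquad(-1)^tx_t\in[R/2,\,3R/2].$$
In particular, the truncation is never active, and $\phi_z'(x_t)=(-1)^tq$.

**Step 4: return to DPIS.** As long as these last two facts hold, the idealized process differs from coordinates $0,\dots,d$ of (1) in only two ways. It uses $r$ in place of $r_n$, and $\mathrm{Poisson}(p_k)$ counts in place of $\mathrm{Binomial}(n,p_k/n)$ counts. The first difference matters only for arguments above $\sqrt n$. The second costs at most $p_k^2/n$ per count in total variation. Since $d$, $T$ and the moment bounds do not depend on $n$, the coupling errors from these differences vanish as $N\to\infty$.

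**Step 5: the law of the statistic.** Apart from the error terms, $\hat S_T-R$ is the sum of three independent parts: $\sum_iB_i$, a Gaussian of variance $Ts^2$, and
$$\zeta\sum_j\Big(\chi(y_{j,0})+\sum_{i<T}(-1)^{i+1}\xi^\circ_{j,i}\Big).$$
The last part is a sum of $d$ centered i.i.d. terms. By (11), its variance is at most $C_0Ts$ for an absolute constant $C_0$.

The adversary outputs $(-1)^TS-R$, evaluated at the final model, plus an independent Gaussian that brings this variance up to exactly $C_0Ts$. Split all the Gaussian noise evenly among the $d$ terms. Each term then has third absolute moment $O((\zeta Ts)^3)$, so the Berry–Esseen error is $O(\zeta R^3)$.

By (12), the error terms move the statistic by more than $1/R$ only with probability $O(1/R)$. Both target laws have density at most 1. The total error in the distribution function is therefore $O(Ts/R)+o_N(1)$, which is at most $\gamma$ for large $C_1$ and $N$. ∎

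### 4.3 Proof of the Upper Bound

Let $\mathcal K$ and $\mathcal K'$ be the normalized one-step kernels on $D$ and $D'$.

**Lemma 4.1 (Contraction in law).** *Under the assumptions of Theorem 3.2,*
$$W_2(\mathcal K(w),\mathcal K(w+v))\le\rho\|v\|.$$
*Moreover, $\mathrm{TV}(\mathcal K(w),\mathcal K(w+v))$ is at most $\|v\|/s$ in case (i), and at most $M\|v\|$ in cases (ii) and (iii).*

**Proof.** Move the starting point linearly from $w$ to $w+v$ in unit time, and let a dot denote the derivative along this segment. Let $X$ be the next iterate, $H_i=\nabla^2\phi_i$, and $H=\sum_iH_i$. We will find a velocity $V$ for Lemma 2.2 with
$$\mathbb E\|V\|^2\le\|(1-\bar\lambda)v-Hv\|^2+\nu\,v^\top Hv.\tag{14}$$
The eigenvalues of $H$ lie in $[0,\eta L-\bar\lambda]$. The function $x\mapsto(1-\bar\lambda-x)^2+\nu x$ is convex and at most $\rho^2$ at both endpoints. Hence (14) implies the $W_2$ bound.

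*Case (i).* Hold the batch fixed and take $V=(1-\bar\lambda)v-(N/b)\sum_{i\in\mathcal B}H_iv$. Its variance is at most $(N/b)\sum_i\|H_iv\|^2\le(\eta\beta/b)\,v^\top Hv$, which proves (14). The Gaussian smoothing of a $[0,1]$-valued function is $1/s$-Lipschitz, which gives the TV bound.

*A velocity for DPIS.* Wherever $p_i>0$, we have $\dot p_iu_i+p_i\dot u_i=-H_iv$ and $u_i\perp\dot u_i$. Points with $p_i=0$ and $H_iv\ne0$ are isolated, and records with $p_i=0$ and $H_iv=0$ contribute nothing to the derivative. We may therefore restrict the sums below to records with $p_i>0$.

Let $I_i=(1-B_i)/(1-p_i)$. Weighting by $I_i$ conditions on record $i$ being absent. For smooth, compactly supported $f$, the function $\mathbb Ef(X)$ is Lipschitz along the segment, and its derivative is almost everywhere
$$\mathbb E\Big[(1-\bar\lambda)v\cdot\nabla f(X)+\sum_iI_i\Big(\dot p_i\big(f(X+u_i)-f(X)\big)+p_i\dot u_i\cdot\nabla f(X+u_i)\Big)\Big].\tag{15}$$
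Given the batch, shifting $X$ by $xu_i$ is equivalent to weighting by
$$E_i(x)=\exp\big(x\,u_i\cdot Z/s-x^2/(2s^2)\big).$$
Writing $f(X+u_i)-f(X)$ as an integral of the gradient, we see that (15) equals $\mathbb E[V\cdot\nabla f(X)]$ for
$$V=(1-\bar\lambda)v+\sum_iI_i\Big(\dot p_iu_i\int_0^1E_i(x)\,dx+p_i\dot u_iE_i(1)\Big).$$

Its mean given the batch is $\bar V=(1-\bar\lambda)v-\sum_iI_iH_iv$. The $I_i$ are independent, with mean 1 and variance at most $q/(1-q)$. Since $H_i\preceq\eta L\,\mathbf I$,
$$\mathbb E\|\bar V\|^2\le\|(1-\bar\lambda)v-Hv\|^2+\frac{q\eta L}{1-q}\,v^\top Hv.$$
It remains to bound $\mathbb E\|V-\bar V\|^2$, for which we use $\mathbb E[E_i(x)E_j(x')]=e^{xx'u_i\cdot u_j/s^2}$.

*Case (ii).* The $i$-th summand of $V-\bar V$ has second moment at most $\|H_iv\|^2(e^{1/s^2}-1)/(1-q)$. Also,
$$\Big(\sum_i\|H_iv\|\Big)^2\le N\sum_i\|H_iv\|^2\le\eta\beta\,v^\top Hv.$$
Minkowski's inequality now gives (14). For $0\le f\le1$, integrating out $Z$ in (15) bounds the derivative by $(\|v\|+2\sum_i\|H_iv\|)/s\le M\|v\|$.

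*Case (iii).* Now $\dot u_i=0$, $H_i=\|H_i\|u_iu_i^\top$, and $\dot p_i^2=\|H_i\|\,v^\top H_iv$. Put $G_k=\sum_iI_i\dot p_iu_i^{\otimes k}$. Expanding the exponential yields
$$\mathbb E\|V-\bar V\|^2=\sum_{k\ge2}\frac{\mathbb E\|G_k\|^2}{k\cdot k!\cdot s^{2k-2}}.$$
View a tensor $G$ of unit Frobenius norm as a matrix acting on its last index. Then
$$\sum_i\|H_i\|\langle G,u_i^{\otimes k}\rangle^2\le\sum_i\|H_i\|\,\|Gu_i\|^2\le\mathrm{tr}(GHG^\top)\le\eta L.$$
By Cauchy–Schwarz, $\|G_k\|^2\le\eta L\sum_iI_i^2\,v^\top H_iv$. Hence
$$\mathbb E\|G_k\|^2\le\frac{\eta L}{1-q}\,v^\top Hv\le4\|v\|^2,$$
where the last step uses $\eta L<2(1-q)$. The first inequality proves (14).

For the TV bound, (15) also equals $\mathbb E[f(X)Q]$, where
$$Q=(1-\bar\lambda)\,v\cdot Z/s+\sum_iI_i\dot p_i(E_i(1)-1).$$
This variable is centered, and
$$\mathbb EQ^2=\frac{\mathbb E\|\bar V\|^2}{s^2}+\sum_{k\ge2}\frac{\mathbb E\|G_k\|^2}{k!\,s^{2k}}\le4(e^{1/s^2}-1)\|v\|^2.$$
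For $0\le f\le1$, it follows that $|\mathbb E[f(X)Q]|\le\frac12\mathbb E|Q|\le M\|v\|$. ∎

**Proof of Theorem 3.2.** Following Altschuler and Talwar [2], we pay for the last $m$ iterations and show that the earlier ones are forgotten. Condition on the initial point, and let $\mu_t,\mu_t'$ be the laws of the iterates on $D,D'$.

The extra record moves one update by at most $\ell$, where $\ell=1$ for DPIS and $\ell=s/\sigma$ for DP-SGD. By Lemma 4.1,
$$W_2(\mu_{t+1}',\mu_{t+1})\le W_2(\mu_t'\mathcal K',\mu_t'\mathcal K)+W_2(\mu_t'\mathcal K,\mu_t\mathcal K)\le\ell+\rho\,W_2(\mu_t',\mu_t).$$
Thus $W_2(\mu'_t,\mu_t)\le\ell/(1-\rho)$ for all $t$.

The hybrid law $\mu'_{T-m}\mathcal K^m$ is $(\epsilon,\delta)$-indistinguishable from $\mu_T'$ by assumption. Applying the $W_2$ bound $m-1$ times and the TV bound once places the hybrid within total variation $M\rho^{m-1}/(1-\rho)$ of $\mu_T$. Combining these two facts proves the theorem. ∎

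## 5 COMPARISON WITH COMPOSITION AND DP-SGD

**Corollary 5.1 (Composition is nearly tight).** *Fix the hyperparameters and $T$ as in Theorem 3.1, and an integer $\alpha\ge2$. Over the instances of that theorem, the supremum of the order-$\alpha$ Rényi divergence between the final DPIS models is at least*
$$\frac{\alpha Tq^2}{2(s^2+C_0s)}.$$
*As $q\to0$, the ratio of the composition bound $T\tau$ to this quantity tends to $1+O(1/s)$.*

**Proof.** Let $B^{(1)},\dots,B^{(\alpha)}$ be independent $\mathrm{Binomial}(T,q)$ variables. The divergence of the second target law in Theorem 3.1(b) from the first is
$$\frac1{\alpha-1}\ln\mathbb E\exp\Big(\sum_{i<j}\frac{B^{(i)}B^{(j)}}{T\tilde s^2}\Big)\ge\frac{\alpha Tq^2}{2\tilde s^2},$$
by Jensen's inequality. Let $\gamma\to0$, and apply postprocessing and lower semicontinuity. Finally, Lemma 2.1 gives $\tau\sim\frac\alpha2q^2(e^{1/s^2}-1)$ as $q\to0$, and $(s^2+C_0s)(e^{1/s^2}-1)=1+O(1/s)$. ∎

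**Corollary 5.2 (Separation).** *Fix all hyperparameters of Theorem 3.1 except $q$. Let $q\to0$, with $T=\lceil q^{-3}\rceil$ and $\gamma=q$. For sufficiently large $N$, the final DPIS models on $D$ and $D'$ are at total variation distance $1-O(q)$. The final DP-SGD models are at distance $O(q\log(1/q))$, after any number of iterations. Here the implied constants depend on $s$, $\sigma$ and $\eta\lambda$.*

**Proof.** For DPIS, threshold the statistic at $Tq/2$. By Chebyshev's inequality, the two error probabilities sum to at most $2\gamma+O(s^2/(Tq^2))$.

For DP-SGD, Theorem 3.1(a) gives $\nu=\eta\beta/b\to0$ as $N\to\infty$, so $\rho$ is bounded away from 1 independently of $q$. Any $m$ iterations are $(0,mq)$-indistinguishable, since $z$ is sampled with probability $b/N\le q$. Apply Theorem 3.2(i) with $m=O(\log(1/q))$. Runs shorter than $m$ satisfy the bound directly. ∎

## 6 RELATED WORK

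Importance sampling was brought into DP-SGD by Wei et al. [16], whose analysis builds on the sampled Gaussian mechanism [13]. Fay et al. [10] optimize non-uniform sampling probabilities for general private mechanisms. Neither work analyzes hidden iterates. Our results are consistent with Lemma 2.1, but show that comparing per-iteration costs does not determine which final model is more private.

Feldman et al. [11] introduced amplification by iteration. Chourasia et al. [8], Ye and Shokri [17], and Altschuler and Talwar [2] proved convergent bounds for batches chosen independently of the model. The lower bound of [2] grows only until a burn-in time. These analyses do not cover (1), where the batch law depends on the model and a sampled record's update can be discontinuous.

The closest negative results are those of Annamalai [4], Cebere et al. [6], and Steinke et al. [14]. They use non-convex losses or regularizers to store information in the model. In Theorem 3.1, by contrast, the expected update is a strict contraction, and the memory comes from the sampler. The Gaussian–binomial pair that we obtain is the one that describes DP-SGD on unregularized linear losses, which [14] studies as a heuristic for the final model.

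Several of our tools are classical. The corrector $\chi$ is a form of Gordin's martingale approximation [12], and Lemma 2.2 comes from the dynamic formulation of optimal transport [5]. Expansions for Gaussian-smoothed Wasserstein distances appear in Chen and Niles-Weed [7]. Cheng et al. [9] study contraction under state-dependent noise by coupling methods, outside the privacy setting.

## 7 CONCLUSION

For regularized generalized linear models with $s\ge1$ and $q\le1/(6s^2)$, we have located, up to a constant factor in $2-\eta L$, the step size at which DPIS with public normalizers loses amplification by iteration. Below it, the privacy guarantee of the final model does not depend on the training length. Above it, the composition analysis of [16] is nearly optimal in the worst case for small $q$, even on instances where DP-SGD has bounded privacy loss. Three questions remain open: the exact constant in the threshold, the threshold for $s<1$, and whether a separation exists under the stronger assumption $\eta\beta<2$.
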